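\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rlo}{\mathbb{R}_{\geq 0}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\wn}[1]{\|#1\|_t}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator*{\esssup}{ess\,sup}

\newtheorem{defn}{Definition}
\newtheorem{ass}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\begin{document}
\allowdisplaybreaks

\title{Neuromorphic Control of LTI Systems:\\
When Fixed Pulses Achieve Exponential Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spiking controllers act on a plant through pulses of fixed shape and
amplitude. Petri, Scheres, Steur and Heemels showed that a pair of
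integrate-and-fire neurons emulates a stabilizing output feedback for a linear
time-invariant (LTI) system up to an error proportional to the spike
amplitude, which yields practical stability. In this paper we determine when
this residual error can be removed. We assume that overlapping pulses add up
and that the emulated linear loop, filtered by the pulse, is exponentially
stable. We give both neurons the same bias current and, where needed, add a
three-state latch. For finite-width pulses of bounded variation, the plant
state then satisfies a global exponential bound without offset, for any spike
amplitude, provided that the state matrix is nonsingular or the pulse tiles
the time axis, as rectangular pulses do. For Dirac impulses and a nonsingular
state matrix, the bound holds outside a set of times whose tails have
exponentially small measure. The condition is sharp: if the state matrix is
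singular and the pulse does not tile, then for almost every initial state no
spike train of bounded rate gives convergence to the origin. The results are
illustrated in an analytical case study.
\end{abstract}

\section{Introduction}

Neuromorphic control studies feedback loops in which the control action is
generated by models of spiking neurons. The pulses have a fixed shape and
amplitude, so their timing is the only control variable. A systematic design
method for such controllers was given by Petri, Scheres, Steur and Heemels
\cite{petri2025}. For an LTI plant $(A,B,C)$ with $A+BKC$ Hurwitz, they emulate
the feedback $u=Ky$ by two integrate-and-fire neurons that fire Dirac impulses
of amplitudes $\alpha_1$ and $\alpha_2$. Their main result
\cite[Theorem~4]{petri2025} bounds the distance between the spiking and the
ideal trajectories by $\gamma(\alpha_1+\alpha_2)$, and practical stability
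follows. The closed-loop analysis for pulses of finite width is left open in
\cite[Remark~3]{petri2025}.

This line of research has since grown in several directions. Leaky neurons and
nonlinear plants are treated in \cite{eilers2025,eilers2026}, spiking
communication between sensors and controller in \cite{petri2026}, and
firing-rate limits in \cite{meskin2026}. In each case the guarantee is a
practical stability property. Asymptotic stability was recently obtained in
\cite{lorden2026}, for single-input single-output plants and semiglobally
(globally if the firing is made periodic), but by making the spike amplitude
proportional to the measured output. It is natural to ask whether the fixed
amplitude has to be given up in order to converge to the origin.

The goal of this work is to answer that question. We say that a pulse
\emph{tiles} if its translates along some arithmetic progression add up to a
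constant. Rectangular and triangular pulses tile, whereas ramps and Dirac
impulses do not. We consider Dirac impulses and finite-width pulses of bounded
variation, and we assume that the emulated loop remains exponentially stable
when its input is filtered by the pulse. For Dirac impulses this is the
assumption of \cite{petri2025}, and for short nonnegative pulses it follows
from that assumption. We then prove, for any number of inputs and outputs,
that spike trains of bounded rate can steer every initial state to the origin
\emph{if and only if $A$ is nonsingular or the pulse tiles}. When the
condition holds, two neurons and at most one three-state latch per input
achieve global exponential convergence, for any spike amplitude. Convergence
is pointwise for finite-width pulses. For Dirac impulses it holds in the mean
over time windows of unit length.

The mechanism is cancellation. Both neurons of a pair receive the same bias
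current, so they keep firing when their input is zero. Two opposite pulses
fired at nearly the same time have a small net effect, which varies
continuously with their timing. As in \cite{petri2025}, the analysis has two
steps. In \emph{the first step} we prove approximation bounds for the biased
pair that are proportional to the signals in the loop, instead of being
proportional to the spike amplitude. In \emph{the second step} we close the
loop with a small-gain argument in an exponentially weighted norm.

Several ingredients have precedents. Bias currents are standard in time
encoding \cite{lazar2004} and are used in \cite{lorden2026} to bound the
inter-spike times from above. Here the bias acts as a dither \cite{zames1976},
and our first step is related to the averaging method for pulse-modulated
systems \cite{gelig1998}. The phase difference of two oscillators is used as a
pulse-width modulator in circuit design \cite{drost2012}. Our latch is the
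phase-frequency detector of charge-pump phase-locked loops \cite{gardner1980}.
On average it acts as a washout filter, for which the role of a nonsingular
state matrix is known \cite{hassouneh2004}. The necessity proof uses the
Fourier-analytic method developed for tilings of the line in \cite{kl1996},
see also \cite{kw2017}.

Compared to \cite[Theorem~4]{petri2025} with $\alpha_1=\alpha_2$, we keep the
uniform bound on the emulation error, up to an arbitrarily small increase of
its constant, and under the condition above we add exponential decay. The
uniform bound is also extended to finite-width pulses, which settles the
question in \cite[Remark~3]{petri2025} when overlapping pulses add up.
Compared to \cite{lorden2026}, the amplitudes are fixed and the plant may have
several inputs and outputs. The price is that the two neurons of a pair must
be matched and never stop firing.

\section{Preliminaries}

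The input space $\R^m$ carries the $1$-norm, and the state and output spaces
carry the Euclidean norm. These norms and the induced matrix norms are all
denoted by $|\cdot|$. For $a\in\R$, let $a^{\pm}:=\max\{0,\pm a\}$, and let
$\sat_\alpha(a)$ be the point of $[-\alpha,\alpha]$ closest to $a$. We set
$\sgn(0):=0$. The Dirac measure at $0$ is $\delta$, and
$\hat f(\omega):=\int e^{-\mathrm{i}\omega t}f(t)dt$.

Except in Appendix~\ref{app:nec}, signals are defined on $\Rlo$ and extended
by zero to negative times. Convolution is denoted by $*$. Functions of locally
bounded variation are taken right-continuous. For such a function $z$, $Dz$ is
the measure on $\Rlo$ with $Dz([0,t])=z(t)$, so that $Dz$ contains the atom
$z(0)\delta$. If $f$ is another such function, Fubini's theorem gives
$f*Dz=Df*z$. In particular, if $z$ is locally Lipschitz on $\Rlo$, then
\begin{equation}\label{eq:parts}
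 f*\dot z=Df*z-fz(0).
\end{equation}

For a rate $\lambda>0$, which will be clear from the context, we write
\[
 \wn{z}:=\int_0^t e^{\lambda\tau}|z(\tau)|\,d\tau .
\]
For a matrix-valued measure $F$ and a matrix-valued function $f$ on $\Rlo$,
\begin{equation}\label{eq:young}
\begin{aligned}
 \wn{F*z}&\leq\Big(\int_{\Rlo}e^{\lambda\tau}|F|(d\tau)\Big)\wn{z},\\
 e^{\lambda t}|(f*z)(t)|&\leq
 \Big(\sup_{\tau\geq0}e^{\lambda\tau}|f(\tau)|\Big)\wn{z}.
\end{aligned}
\end{equation}

\section{System and neuromorphic controller}

We study the plant
\begin{equation}\label{eq:plant}
 \dot x=Ax+Bu+d,\qquad y=Cx,\qquad x(0)=x_0,
\end{equation}
with state $x\in\R^{n_x}$, input $u\in\R^m$, output $y\in\R^{n_y}$, and a
measurable, locally essentially bounded disturbance $d$. Every spike injects a
copy of one fixed pulse.

\begin{defn}\label{def:pulse}
A \emph{finite-width pulse} is a function $p:\R\to\R$ of bounded variation
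that vanishes outside $[0,\varepsilon)$ for some $\varepsilon>0$ and satisfies
$\int p=1$. Its total variation on $\R$ is denoted by $V_p$. A \emph{pulse} is
either a finite-width pulse or $\delta$. A finite-width pulse \emph{tiles with
period} $T>0$ if
\[
 \sum\nolimits_{k\in\Z}p(t-kT)=1/T\quad\text{for almost all }t,
\]
or equivalently if $\hat p(2\pi k/T)=0$ for all $k\in\Z\setminus\{0\}$. It
\emph{tiles} if it does so with some period. The pulse $\delta$ does not tile.
\end{defn}

Note that $\sup|p|\leq V_p/2$. If $p$ tiles with period $T$, then
$T\leq\varepsilon$, and $p$ also tiles with period $T/k$ for every integer
$k\geq1$. The rectangular pulse $\varepsilon^{-1}1_{[0,\varepsilon)}$ of
\cite[Eq.~(13)]{petri2025} tiles with period $\varepsilon$ and has
$\varepsilon V_p=2$.

For each input $i\in\{1,\dots,m\}$, the controller has two neurons with
membrane potentials $\xi_{1,i},\xi_{2,i}\in[0,\alpha)$. Here $\alpha>0$ is
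both the firing threshold and the spike amplitude. Between spikes,
\begin{equation}\label{eq:neurons}
 \dot\xi_{1,i}=b+v_i^+,\qquad \dot\xi_{2,i}=b+v_i^-,
\end{equation}
where $v\in\R^m$ is the input of the network and $b\geq0$ is a bias current.
A neuron spikes when its potential reaches $\alpha$, and the potential is then
reset to $0$. When $b>0$, the quantity
\[
 T:=\alpha/b
\]
is the firing period at rest. Let $N_i(t)$ be the number of spikes of neuron
$(1,i)$ in $(0,t]$ minus the number of spikes of neuron $(2,i)$ in $(0,t]$.
The control input is
\begin{equation}\label{eq:input}
 u=\alpha\,p*DN .
\end{equation}
Thus a spike at time $\tau$ adds $\pm\alpha p(t-\tau)$ to $u_i(t)$.
Overlapping pulses add up, as in \cite[Eq.~(14)]{petri2025}, and no pulse is
in progress at $t=0$. For $p=\delta$, the state jumps by
$\alpha B(N(t)-N(t^-))$ at a spiking time $t$.

Each pair drives a latch $w_i\in\{-\alpha,0,\alpha\}$, which is constant
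between spikes and is updated by
\begin{equation}\label{eq:latch}
 w_i(t)=\sat_\alpha\big(w_i(t^-)+\alpha(N_i(t)-N_i(t^-))\big).
\end{equation}
The loop is closed by
\begin{equation}\label{eq:v}
 v=Ky+Lw,
\end{equation}
with $K\in\R^{m\times n_y}$ and $L\in\R^{m\times m}$. If $L=0$, the latch can
be omitted. For $b=0$, $L=0$ and $p=\delta$, this is the network of
\cite[Remark~6]{petri2025} with equal amplitudes. If also $m=n_y=1$ and $K>0$,
dividing the potentials by $K$ gives the two-neuron controller of
\cite[Theorem~4]{petri2025} with $\alpha_1=\alpha_2=\alpha$.

\section{Emulation-based design}

The loop to be emulated is
\begin{equation}\label{eq:ideal}
 \dot{\bar x}=A\bar x+B\,p*\bar v+d,\quad \bar v=KC\bar x,\quad
 \bar x(0)=x_0 .
\end{equation}
Let $R$ be its fundamental matrix, that is,
\begin{equation}\label{eq:R}
 \dot R=AR+BKC\,p*R,\qquad R(0)=I .
\end{equation}
By variation of constants, $\bar x=Rx_0+R*d$, see \cite[Chapter~3]{gls1990}.

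\begin{ass}\label{ass}
There exist $c_0,\mu>0$ such that $|R(t)|\leq c_0e^{-\mu t}$ for all $t\geq0$.
\end{ass}

By \eqref{eq:R}, $\dot R$ then also decays like $e^{-\mu t}$, and so does
$g:=p*RB$. Moreover,
\begin{equation}\label{eq:Dg}
 Dg=pB+p*\dot RB .
\end{equation}
Hence the constants
\begin{gather*}
 \gamma:=|Dg|(\Rlo),\qquad \gamma_0:=\int_0^\infty|g(t)|dt,\\
 \Gamma_\lambda:=|KCB|+\int_0^\infty e^{\lambda t}|KC\dot R(t)B|dt
\end{gather*}
are finite for $\lambda<\mu$.

Let $\bar A:=A+BKC$. For $p=\delta$, Assumption~\ref{ass} says that $\bar A$
is Hurwitz, and $\gamma=|B|+\int_0^\infty|\bar Ae^{\bar At}B|dt$ is the gain in
\cite[Theorem~4]{petri2025}. The next proposition, proved in
Appendix~\ref{app:short}, shows that the assumption persists for short pulses.

\begin{prop}\label{prop:short}
Let $\lambda>0$ be such that $\bar A+\lambda I$ is Hurwitz, and let
$\Gamma^0_\lambda:=|KCB|+\int_0^\infty e^{\lambda t}|KC\bar Ae^{\bar At}B|dt$.
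If $p$ is a finite-width pulse with
\[
 \vartheta:=\Gamma^0_\lambda e^{\lambda\varepsilon}
 \int_0^\varepsilon\tau|p(\tau)|d\tau<1,
\]
then Assumption~\ref{ass} holds for some $\mu>\lambda$, and
$\Gamma_\lambda\leq\Gamma^0_\lambda/(1-\vartheta)$.
\end{prop}

The integral in the definition of $\vartheta$ is at most $\varepsilon$ if
$p\geq0$, and it equals $\varepsilon/2$ for the rectangular pulse.

We now express the state emulation error $\tilde x:=x-\bar x$ in terms of
\[
 \eta:=\xi_1-\xi_2\in(-\alpha,\alpha)^m .
\]
The bias cancels in this difference. Therefore the balance that underlies
\cite[Theorem~1]{petri2025} still holds:
\begin{equation}\label{eq:balance}
 \eta(t)=\eta(0)+\int_0^tv(\tau)d\tau-\alpha N(t).
\end{equation}
It gives $u=p*(v-D\eta+\eta(0)\delta)$. Subtracting \eqref{eq:ideal} from
\eqref{eq:plant} and using \eqref{eq:v}, we obtain
\[
 \dot{\tilde x}=A\tilde x+BKC\,p*\tilde x+B\,p*(Lw-D\eta+\eta(0)\delta),
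\]
with $\tilde x(0)=0$. Consequently, as long as the solution exists,
\begin{equation}\label{eq:error}
 \tilde x=g*Lw-Dg*\eta+g\eta(0).
\end{equation}

Bounding $\eta$ by a constant in \eqref{eq:error} leads to practical
stability. To remove the offset we proceed as follows.

\emph{Step 1:} We show that, for $b>0$, the signal $\eta$ is small after
filtering, relative to the other signals in the loop
(Section~\ref{sec:approx}).

\emph{Step 2:} We combine these relative bounds with \eqref{eq:error} in a
small-gain argument (Section~\ref{sec:stab}).

\section{Approximation properties of biased integrate-and-fire neurons}
\label{sec:approx}

In this section $v$ is any measurable, locally essentially bounded signal, so
there are finitely many spikes in each bounded time interval. Define
\[
 q:=\eta+w .
\]
The variable $q_i$ is the phase difference of pair $i$, as tracked by the
latch. We say that latch $i$ \emph{overflows} when the argument of
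$\sat_\alpha$ in \eqref{eq:latch} equals $\pm2\alpha$.

\begin{lem}\label{lem:latch}
Between overflows of latch $i$, $q_i$ is locally Lipschitz and $\dot q_i=v_i$.
At an overflow, $|q_i(t^-)|>\alpha$ and
$q_i(t)=q_i(t^-)-\alpha\sgn(q_i(t^-))$. Moreover, $|w_i|=\sgn(q_i)w_i$ at all
times.
\end{lem}
\begin{proof}
By \eqref{eq:latch} and \eqref{eq:balance}, the jumps of $w_i$ and $\eta_i$
cancel unless the latch overflows. At an overflow with $w_i(t^-)=\alpha$, only
neuron $(1,i)$ of the pair fires. Then
$q_i(t^-)=2\alpha-\xi_{2,i}(t)>\alpha$, and $q_i$ jumps by $-\alpha$. The case
$w_i(t^-)=-\alpha$ is symmetric. Finally, if $w_i\neq0$, then $q_i$ has the
sign of $w_i$, because $|\eta_i|<\alpha$.
\end{proof}

The next theorem, whose proof is in Appendix~\ref{app:approx}, contains the
relative bounds.

\begin{thm}\label{thm:approx}
Consider \eqref{eq:neurons} and \eqref{eq:latch} with $b=\alpha/T>0$, and let
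$\lambda>0$. The following holds for every initial condition and all $t\geq0$.
\begin{enumerate}
\item[(i)] We have $\eta=\dot\Psi-\rho$ almost everywhere, where $\Psi$ is
locally Lipschitz and
\begin{equation}\label{eq:psi}
 |\Psi|\leq\tfrac T2\min\{|\eta|,|q|\},\qquad|\rho|\leq\tfrac T2|v| .
\end{equation}
\item[(ii)] The phase difference and the latch satisfy
\begin{align}
 e^{\lambda t}|q(t)|&\leq|q(0)|+\lambda\wn{q}+\wn{v},\label{eq:qpoint}\\
 \wn{w}&\leq(1+\lambda T)\wn{q}+T(|q(0)|+\wn{v}).\label{eq:wq}
\end{align}
\item[(iii)] If $p$ tiles with period $T$, then
\begin{equation}\label{eq:tile}
 |(p*\eta)(t)|\leq TV_p\Big(\int_{t-\varepsilon}^t|v|\,d\tau
 +|\eta(0)|1_{[0,\varepsilon)}(t)\Big).
\end{equation}
\end{enumerate}
\end{thm}

None of these bounds has an additive term of order $\alpha$. By item (iii), a
tiling pulse removes the ripple of the resting pair, whatever the phase
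difference. For other pulses, items (i) and (ii) show that the ripple is small
on average when $q$ is small. The purpose of the gain $L$ is to drive $q$ to
zero.

\section{Exponential convergence of the closed-loop system}\label{sec:stab}

We can now state the main result.

\begin{thm}\label{thm:main}
Consider \eqref{eq:plant}--\eqref{eq:v} under Assumption~\ref{ass}. The
following holds for all $\alpha>0$, all $x_0$, $\xi_1(0)$, $\xi_2(0)$, $w(0)$
and $d$, and all $t\geq0$.
\begin{enumerate}
\item[(i)] \emph{(Uniform bound.)} For any $b\geq0$ and any $L$, there is a
unique solution on $\Rlo$, its spiking times do not accumulate, and
\begin{equation}\label{eq:uniform}
 |\tilde x(t)|\leq m\alpha\,(2\gamma+\gamma_0|L|).
\end{equation}
If $\eta(0)=0$, then $2\gamma$ can be replaced by $\gamma$. If $d$ is bounded,
the number of spikes per unit time is bounded along the solution.

\item[(ii)] \emph{(Tiling pulses.)} Let $\lambda\in(0,\mu)$ and let $p$ tile
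with a period $T$ such that
\begin{equation}\label{eq:cond}
 2T\varepsilon V_pe^{\lambda\varepsilon}\Gamma_\lambda\leq1 .
\end{equation}
Select $b=\alpha/T$ and $L=0$. Then
\begin{equation}\label{eq:main2}
 |\tilde x(t)|\leq ce^{-\lambda t}\big(|\eta(0)|+T\wn{\bar v}\big),
\end{equation}
where $c$ depends only on $A,B,C,K,p$ and $\lambda$.

\item[(iii)] \emph{(Nonsingular plants.)} Let $\det A\neq0$. There exist
$\kappa^*,c>0$, depending only on $A,B,C,K,p$, with the following property.
Select $\kappa\in(0,\kappa^*]$, $T\in(0,\kappa^*\kappa]$, $b=\alpha/T$ and
\[
 L=-\kappa M,\qquad M:=I+KCA^{-1}B .
\]
Let $\lambda:=\kappa/2$ and $E(t):=|\eta(0)|+|w(0)|+\wn{\bar v}$. Then
\begin{equation}\label{eq:main3w}
 e^{\lambda t}|q(t)|+\wn{w}\leq\frac c\kappa E(t).
\end{equation}
If $p$ has finite width, then
\begin{equation}\label{eq:main3}
 |\tilde x(t)|\leq\frac c\kappa e^{-\lambda t}E(t).
\end{equation}
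If $p=\delta$, then \eqref{eq:main3} holds with $\tilde x(t)-Bw(t)$ in place
of $\tilde x(t)$.
\end{enumerate}
\end{thm}

\begin{proof}
Throughout, $c$ denotes constants with the stated dependence, whose value may
change from line to line.

\emph{Item (i).} Between spikes, $x$ solves a linear differential equation
whose forcing is determined by $d$ and the past spikes, and $w$ is constant.
The solution is therefore constructed uniquely, spike by spike, on a maximal
interval $[0,t^*)$. Here $t^*<\infty$ only if the spiking times accumulate at
$t^*$. On this interval, \eqref{eq:error} reads
$\tilde x=g*Lw-Dg*(\eta-\eta(0))$. We have $|w|\leq m\alpha$ and
$|\eta-\eta(0)|\leq2m\alpha$, and the last bound improves to $m\alpha$ if
$\eta(0)=0$. This gives the claimed bounds on $[0,t^*)$.

If $t^*$ were finite, $\bar x$ would be bounded on $[0,t^*)$, and hence so
would $x$ and $v$. Consecutive spikes of one neuron would be at least
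$\alpha/(b+\sup|v|)$ apart, which is a contradiction. If $d$ is bounded, then
$\bar x$ and $v$ are bounded on $\Rlo$, and the same spacing holds for all
times. In all cases the signals are locally bounded, so every norm
$\wn{\cdot}$ below is finite.

\emph{Item (ii).} Let $\eta_p:=p*\eta$. From \eqref{eq:tile} and Fubini's
theorem,
\begin{equation}\label{eq:etap}
\begin{aligned}
 e^{\lambda t}|\eta_p(t)|&\leq
   TV_pe^{\lambda\varepsilon}(\wn{v}+|\eta(0)|),\\
 \wn{\eta_p}&\leq
   T\varepsilon V_pe^{\lambda\varepsilon}(\wn{v}+|\eta(0)|).
\end{aligned}
\end{equation}
Since $L=0$, \eqref{eq:Dg} and \eqref{eq:error} give
\begin{equation}\label{eq:error2}
 \tilde x=g\eta(0)-B\eta_p-\dot RB*\eta_p .
\end{equation}
Using $v=\bar v+KC\tilde x$, \eqref{eq:young} and \eqref{eq:cond}, we get
\begin{align*}
 \wn{v}&\leq\wn{\bar v}+c|\eta(0)|+\Gamma_\lambda\wn{\eta_p}\\
 &\leq\wn{\bar v}+c|\eta(0)|+\tfrac12\wn{v}.
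\end{align*}
Thus $\wn{v}\leq2\wn{\bar v}+c|\eta(0)|$. By \eqref{eq:error2} and
\eqref{eq:young},
\[
 e^{\lambda t}|\tilde x(t)|\leq
 c\big(|\eta(0)|+e^{\lambda t}|\eta_p(t)|+\wn{\eta_p}\big).
\]
Together with \eqref{eq:etap} and $T\leq\varepsilon$, this proves
\eqref{eq:main2}.

\emph{Item (iii).} We take $\kappa^*\leq\min\{1,\mu\}$ and decrease it three
times below. Then $T\leq\kappa\leq1$ and $\lambda\leq\mu/2$, so the constants
obtained from \eqref{eq:young} are independent of $\kappa^*$, $\kappa$ and
$T$. We write $E$ for $E(t)$, and note that $|q(0)|\leq E$.

We first rewrite $v$ so as to expose a stable equation for $q$. Let $G:=KCg$.
From \eqref{eq:v} and \eqref{eq:error},
\begin{equation}\label{eq:v1}
 v=\bar v+G\eta(0)-\kappa(Mw+GM*w)-DG*\eta .
\end{equation}
Integrating \eqref{eq:R} over $\Rlo$ gives $-I=\bar A\int_0^\infty R$. Hence
$\bar A$ is invertible and $\int_0^\infty G=-KC\bar A^{-1}B$. Moreover,
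\begin{multline*}
 (I-KC\bar A^{-1}B)M\\=I+KC\bar A^{-1}(\bar A-A-BKC)A^{-1}B=I .
\end{multline*}
The kernel $H(t):=\int_t^\infty G(\tau)M\,d\tau$ therefore satisfies
$H(0)=I-M$, and it decays like $e^{-\mu t}$. It follows that $H*w$ is locally
Lipschitz and
\[
 \tfrac{d}{dt}(H*w)=w-Mw-GM*w .
\]
By Theorem~\ref{thm:approx}(i), we also have
\[
 w=q-\dot\Psi+\rho,\qquad
 DG*\eta=\tfrac d{dt}(G*\dot\Psi)-DG*\rho .
\]
Substituting these three identities in \eqref{eq:v1} yields, almost
everywhere,
\begin{equation}\label{eq:v2}
 v=-\kappa q+\dot r+f,
\end{equation}
where
\begin{align*}
 r&:=\kappa H*w+\kappa\Psi-G*\dot\Psi,\\
 f&:=\bar v+G\eta(0)-\kappa\rho+DG*\rho .
\end{align*}
The function $r$ is locally Lipschitz, and $G*\dot\Psi=DG*\Psi-G\Psi(0)$ by
\eqref{eq:parts}. From \eqref{eq:young} and \eqref{eq:psi} we obtain
\begin{align}
 |r(t)|&\leq c(\kappa+T)\alpha,\label{eq:rsup}\\
 \wn{r}&\leq c\kappa\wn{w}+cT(\wn{q}+E),\label{eq:rnorm}\\
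 \wn{f}&\leq cE+cT\wn{v}.\label{eq:fnorm}
\end{align}
The bound \eqref{eq:rsup} does not depend on $x_0$ or $d$, which is what makes
the result global. We decrease $\kappa^*$ so that $|r(t)|\leq\alpha/2$ for all
$t$.

Let $\sigma:=q-r$. By Lemma~\ref{lem:latch} and \eqref{eq:v2}, between
overflows
\[
 \dot\sigma=-\kappa\sigma-\kappa r+f .
\]
At an overflow of latch $i$, $\sigma_i(t^-)$ has the sign of $q_i(t^-)$ and
$|\sigma_i(t^-)|>\alpha/2$. The jump of $\sigma_i$ has the opposite sign and
size $\alpha$. Hence $|\sigma|$ does not increase at overflows. Between them,
since $\lambda=\kappa/2$,
\[
 \tfrac d{dt}\big(e^{\lambda t}|\sigma|\big)\leq
 e^{\lambda t}\big(-\tfrac\kappa2|\sigma|+\kappa|r|+|f|\big).
\]
Integration gives
$\frac\kappa2\wn{\sigma}\leq|\sigma(0)|+\kappa\wn{r}+\wn{f}$. As
$r(0)=\kappa\Psi(0)$, we have $|\sigma(0)|\leq2E$. Therefore
\begin{equation}\label{eq:q1}
 \wn{q}\leq3\wn{r}+\frac2\kappa\big(2E+\wn{f}\big).
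\end{equation}

Next we close the loop. From \eqref{eq:v1} and $\eta=q-w$,
\[
 \wn{v}\leq c(E+\wn{q}+\wn{w}).
\]
Inserting this in \eqref{eq:wq} gives $\wn{w}\leq c(E+\wn{q})+cT\wn{w}$. We
decrease $\kappa^*$ so that $cT\leq1/2$ here, and obtain
\begin{equation}\label{eq:wv}
 \wn{w}+\wn{v}\leq c(E+\wn{q}).
\end{equation}
Combining \eqref{eq:rnorm}--\eqref{eq:wv}, we arrive at
\[
 \wn{q}\leq\frac c\kappa E+c\Big(\kappa+\frac T\kappa\Big)\wn{q}.
\]
Since $\kappa+T/\kappa\leq2\kappa^*$, a last decrease of $\kappa^*$ makes the
coefficient of $\wn{q}$ on the right at most $1/2$. Thus $\wn{q}$, $\wn{w}$,
$\wn{v}$ and $\wn{\eta}$ are all at most $cE/\kappa$. With \eqref{eq:qpoint},
this proves \eqref{eq:main3w}.

If $p$ has finite width, then by \eqref{eq:Dg} both $g$ and $Dg$ are functions
bounded by $ce^{-\mu t}$. Hence \eqref{eq:main3} follows from \eqref{eq:error}
and \eqref{eq:young}. If $p=\delta$, then $Dg*\eta=Bq-Bw+\dot RB*\eta$, and so
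\[
 \tilde x-Bw=g*Lw-\dot RB*\eta-Bq+g\eta(0).
\]
The right-hand side is bounded in the same way, using \eqref{eq:main3w} for
the term $Bq$.
\end{proof}

For $m=1$, $p=\delta$ and $L=0$, item (i) gives the bounds of
\cite[Theorem~4]{petri2025} with $\alpha_1=\alpha_2=\alpha$. The extra term
$\gamma_0|L|=\kappa\gamma_0|M|$ caused by the design in item (iii) can be made
as small as desired. For $b=0$ and $L=0$, item (i) and
Proposition~\ref{prop:short} give practical stability of the unbiased network
with short rectangular pulses. No relation between the pulse width and the
inter-spike times is needed.

A tiling pulse has arbitrarily small periods, so \eqref{eq:cond} can always be
met. If $\eta(0)=0$, the error in \eqref{eq:main2} tends to zero with $T$,
even though $\alpha$ stays fixed.

We now turn the bounds on $\tilde x$ into bounds on $x$. Let
\[
 E_0:=|x_0|+|\eta(0)|+|w(0)|,
\]
which equals $|x_0|$ when the controller is initialized at zero.

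\begin{cor}\label{cor:iss}
Let Assumption~\ref{ass} hold, and let the controller be designed as in item
(ii) or item (iii) of Theorem~\ref{thm:main}. There exists $c>0$, independent
of $\alpha$, of $d$ and of the initial condition, such that the following
holds for all $t\geq0$. If $p$ has finite width, then
\begin{equation}\label{eq:iss}
 |x(t)|\leq ce^{-\lambda t}E_0+c\esssup_{\tau\in[0,t]}|d(\tau)| .
\end{equation}
If $p=\delta$, then \eqref{eq:iss} holds with $x(t)-Bw(t)$ in place of $x(t)$,
and for $d=0$,
\begin{equation}\label{eq:tail}
 \int_t^\infty\big(|x(\tau)|+|w(\tau)|\big)d\tau\leq ce^{-\lambda t}E_0 .
\end{equation}
\end{cor}
\begin{proof}
From $\bar x=Rx_0+R*d$, $\lambda<\mu$ and \eqref{eq:young},
\[
 e^{\lambda t}|\bar x(t)|+\wn{\bar v}\leq c(|x_0|+\wn{d}).
\]
Also, $e^{-\lambda t}\wn{d}\leq\lambda^{-1}\esssup_{[0,t]}|d|$. Both versions
of \eqref{eq:iss} now follow from $x=\bar x+\tilde x$ and
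Theorem~\ref{thm:main}. If $p=\delta$ and $d=0$, then \eqref{eq:main3w} gives
$\int_0^\infty e^{\lambda\tau}|w|d\tau\leq cE_0$. Together with the bound on
$x-Bw$, this implies \eqref{eq:tail}.
\end{proof}

Inequality \eqref{eq:iss} is the estimate of
\cite[Corollary~2 and Remark~5]{petri2025} without the term
$\gamma(\alpha_1+\alpha_2)$. For tiling pulses, $\lambda$ can be any rate below
that of the ideal loop. In item (iii) the guaranteed rate $\kappa/2$ may be
slow. However, by \eqref{eq:uniform}, the state still approaches a ball with
radius of order $\alpha$ at the rate $\mu$.

\begin{rem}
Let $p=\delta$ and $d=0$. Then $|x(t)|\leq ce^{-\lambda t}E_0$ whenever
$w(t)=0$. By \eqref{eq:tail}, the set of times after $t$ at which $w\neq0$ has
measure at most $c\alpha^{-1}e^{-\lambda t}E_0$. If $CB=0$, the output $y$
obeys an exponential bound at all times. For the state, exceptional times
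cannot be avoided in general. Indeed, if $m=1$ and $e^{At}x_0$ is unbounded,
every bounded solution has a jump of size at least $\alpha|B|$. Hence
$\sup_t|x(t)|\geq\alpha|B|/2$, however small $x_0$ is.
\end{rem}

\begin{rem}
In both designs, pair $i$ fires at most
$2+2t/T+\alpha^{-1}\int_0^t|v_i|d\tau$ spikes in $[0,t]$, and each neuron
fires at least once per period $T$. For $d=0$ the integral is bounded in $t$,
so the long-run firing rate of each neuron is $1/T$. This rate is chosen
independently of $\alpha$ and $x_0$. The exact cancellation relies on the two
neurons of a pair having the same bias, threshold and pulse. In item (ii) it
also relies on $T$ being exactly a tiling period. We do not claim convergence
to the origin when these parameters are mismatched.
\end{rem}

\section{Necessity of the conditions}

Theorem~\ref{thm:main} gives convergence unless $A$ is singular and $p$ does
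not tile. In the remaining case the obstruction does not come from our
controller, as we show next. Given a finite set $\mathcal A\subset\R^m$ of
amplitudes, a \emph{spike train of bounded rate} is an input
\[
 u(t)=\sum\nolimits_ja_jp(t-t_j),\qquad a_j\in\mathcal A,\quad t_j>0,
\]
for which there is an integer $J$ such that each closed interval of length one
contains $t_j$ for at most $J$ indices $j$. The spiking times may depend on
$x_0$ in any way, and so may $J$.

\begin{thm}\label{thm:nec}
Consider \eqref{eq:plant} with $d=0$. Suppose that $\zeta^\top A=0$ for some
$\zeta\in\R^{n_x}\setminus\{0\}$, and that the pulse $p$ does not tile. If a
spike train of bounded rate achieves
\begin{equation}\label{eq:mean}
 \lim_{t\to\infty}\int_t^{t+1}|x(\tau)|d\tau=0,
\end{equation}
then $\zeta^\top x_0$ belongs to the countable set
\[
 \mathcal V:=\operatorname{span}_{\Q}\{\zeta^\top Ba:a\in\mathcal A\}.
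\]
In particular, the initial states for which \eqref{eq:mean} can be achieved
lie in a countable union of hyperplanes.
\end{thm}

The proof is in Appendix~\ref{app:nec}. Combining Theorems~\ref{thm:main}
and~\ref{thm:nec} gives the characterization announced in the introduction.

\begin{cor}\label{cor:iff}
Let Assumption~\ref{ass} hold, let $d=0$, and fix $\alpha>0$. Let $\mathcal A$
consist of the standard basis vectors of $\R^m$ multiplied by $\pm\alpha$. The
following statements are equivalent.
\begin{enumerate}
\item[I.] The matrix $A$ is nonsingular or the pulse $p$ tiles.
\item[II.] There exist $b$, $L$ and $c,\lambda>0$ such that all solutions of
\eqref{eq:plant}--\eqref{eq:v} satisfy
$\int_t^{t+1}|x|d\tau\leq ce^{-\lambda t}E_0$ for all $t\geq0$.
\item[III.] For each $x_0$, some spike train of bounded rate achieves
\eqref{eq:mean}.
\end{enumerate}
If $p$ has finite width, the integral in item II can be replaced by $|x(t)|$.
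\end{cor}
\begin{proof}
By Corollary~\ref{cor:iss}, item I implies item II, and also its pointwise
version if $p$ has finite width. Either version implies item III, because the
network generates a spike train of bounded rate by Theorem~\ref{thm:main}(i).
Item III implies item I by Theorem~\ref{thm:nec}.
\end{proof}

\section{Generalization to dynamic output feedback}

A stabilizing static output feedback is not needed if a linear filter is
placed before the neurons. Let $(A,B)$ be stabilizable and $(C,A)$ detectable.
Then there is a stabilizing controller $\dot x_c=A_cx_c+B_cy$, $u=C_cx_c$.
After a small perturbation of $A_c$, which preserves closed-loop stability, we
may assume that $A_c$ is nonsingular. Regard $(x,x_c)$ as the state of a plant
with output $x_c$ and matrices
\[
 \begin{bmatrix}A&0\\B_cC&A_c\end{bmatrix},\qquad
 \begin{bmatrix}B\\0\end{bmatrix},\qquad
 \begin{bmatrix}0&I\end{bmatrix}.
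\]
This plant is stabilized by the static gain $C_c$, and its state matrix is
nonsingular if and only if $A$ is. It satisfies Assumption~\ref{ass} for
$p=\delta$ and, by Proposition~\ref{prop:short}, for all sufficiently short
nonnegative pulses. For these pulses, Theorem~\ref{thm:main} and
Corollaries~\ref{cor:iss} and~\ref{cor:iff} apply to the state $(x,x_c)$. In
particular, for every stabilizable and detectable plant, a linear filter and
$2m$ biased neurons firing sufficiently short rectangular pulses achieve
\eqref{eq:iss} for $(x,x_c)$.

\section{Analytical case study}

Consider the unstable plant $\dot x=x+u$, $y=x$, with $K=-2$ and rectangular
pulses of width $\varepsilon=1/30$. Then $\bar A=-1$. For $\lambda=1/2$ we have
$\Gamma^0_\lambda=6$ and $\vartheta=e^{1/60}/10<0.102$. By
Proposition~\ref{prop:short}, Assumption~\ref{ass} holds with $\mu>1/2$, and
$\Gamma_\lambda<6.7$. For $T=\varepsilon$, the left-hand side of
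\eqref{eq:cond} equals $4e^{1/60}\Gamma_\lambda/30<0.91$. Hence two neurons
with bias $b=30\alpha$, initialized at zero and without a latch, give
\[
 |x(t)|\leq ce^{-t/2}|x_0|
\]
for every $x_0$ and every amplitude $\alpha$.

Next, consider the integrator $\dot x=u$, $y=x$, with $K=-1$. Short
rectangular pulses again give exponential convergence. The ramp
$p(t)=2\varepsilon^{-2}t\,1_{[0,\varepsilon)}(t)$ does not tile, since each of
its periodizations has positive slope on some interval. By
Theorem~\ref{thm:nec}, ramps of amplitude $\pm\alpha$ fired at a bounded rate
can steer $x_0$ to the origin only if $x_0\in\alpha\Q$, however short they are.

Finally, the batch reactor in \cite[Section~IX]{petri2025} has a nonsingular
state matrix and a stabilizing static gain. Theorem~\ref{thm:main}(iii)
therefore applies to it, both with Dirac impulses and with sufficiently short
nonnegative pulses of any shape allowed by Definition~\ref{def:pulse}.

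\section{Conclusions}

We showed when the ultimate bound in emulation-based spiking control of LTI
systems can be removed while the pulses stay fixed. A common bias gives a pair
of integrate-and-fire neurons a relative approximation property
(Theorem~\ref{thm:approx}). Under Assumption~\ref{ass}, this yields exponential
convergence whenever the pulse tiles or the state matrix is nonsingular. The
convergence is pointwise for finite-width pulses and in the mean for Dirac
impulses (Theorem~\ref{thm:main} and Corollary~\ref{cor:iss}). In all other
cases, spike trains of bounded rate fail for almost every initial state
(Theorem~\ref{thm:nec}).

Natural next questions are the size of the residual error for mismatched or
leaky neurons, the best convergence rate attainable with the latch, and the
extension to nonlinear plants.

\appendices

\section{Proof of Proposition~\ref{prop:short}}\label{app:short}

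Let $\Phi(t):=e^{\bar At}$ and $Q(t):=\int_t^\infty p(\tau)d\tau$ for $t\geq0$.
Then $DQ=\delta-p$, and
\[
 \int_0^\infty e^{\lambda t}|Q(t)|dt\leq
 e^{\lambda\varepsilon}\int_0^\varepsilon\tau|p(\tau)|d\tau .
\]
Equation \eqref{eq:R} reads $\dot R=\bar AR-B\,DQ*KCR$. Hence
\begin{equation}\label{eq:RPhi}
 R=\Phi-D\Phi B*Q*KCR .
\end{equation}
Multiplying by $KC$ and using \eqref{eq:young}, we get
$\wn{KCR}\leq\wn{KC\Phi}+\vartheta\wn{KCR}$. Thus $\wn{KCR}$ is bounded in
$t$. Since $Q$ is bounded and has compact support,
$e^{\lambda t}(Q*KCR)(t)$ is bounded. By \eqref{eq:RPhi}, so is
$e^{\lambda t}R(t)$. By continuity, the hypotheses remain true when $\lambda$
is replaced by a slightly larger $\mu$. This proves Assumption~\ref{ass} with
$\mu>\lambda$, and in particular $\Gamma_\lambda<\infty$.

Applying $D$ to \eqref{eq:RPhi} gives $DR=D\Phi-D\Phi B*Q*KC\,DR$. We multiply
by $KC$ on the left and by $B$ on the right, and take weighted total
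variations. This yields
$\Gamma_\lambda\leq\Gamma^0_\lambda+\vartheta\Gamma_\lambda$. \hfill$\Box$

\section{Proof of Theorem~\ref{thm:approx}}\label{app:approx}

Since $\R^m$ carries the $1$-norm, it suffices to treat one pair and sum over
the pairs. We drop the index $i$. Define the unwrapped potentials
\begin{align*}
 \theta_1(t)&:=\xi_1(0)+\int_0^t(b+v^+)d\tau,\\
 \theta_2(t)&:=\xi_2(0)+\int_0^t(b+v^-)d\tau,
\end{align*}
so that $\xi_\ell\equiv\theta_\ell$ modulo $\alpha$. Let $\varphi$ be the
$\alpha$-periodic function with $\varphi(\theta)=\theta(\theta-\alpha)/(2b)$
on $[0,\alpha]$. It is Lipschitz on $\R$ with constant $\alpha/(2b)=T/2$.

\emph{Item (i).} Set $\Psi:=\varphi(\theta_1)-\varphi(\theta_2)$, which is
locally Lipschitz. By periodicity,
\begin{equation}\label{eq:dist}
 |\Psi|\leq\tfrac T2\dist(\theta_1-\theta_2,\alpha\Z).
\end{equation}
Both $\eta$ and $q$ are congruent to $\theta_1-\theta_2$ modulo $\alpha$, which
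gives the first bound in \eqref{eq:psi}. Almost everywhere,
\[
 \dot\Psi=\frac{\xi_1-\alpha/2}{b}(b+v^+)-\frac{\xi_2-\alpha/2}{b}(b+v^-)
 =\eta+\rho,
\]
where $\rho:=\big((\xi_1-\alpha/2)v^+-(\xi_2-\alpha/2)v^-\big)/b$. Since
$|\xi_\ell-\alpha/2|\leq\alpha/2$, we have $|\rho|\leq\frac T2|v|$.

\emph{Item (ii).} By Lemma~\ref{lem:latch}, $|q|$ decreases at overflows, and
$\frac d{dt}|q|\leq|v|$ between them. This gives \eqref{eq:qpoint}.

Let $\chi:=\sgn(q)\Psi$. At an overflow, $q(t^-)$ and $q(t)$ are nonzero and
have the same sign. Hence the zero set of $q$ is closed, and $\sgn(q)$ is
constant on every interval that contains no zero of $q$. Moreover, $\Psi$
vanishes at the zeros of $q$, by \eqref{eq:psi}. Therefore $\chi$ is locally
Lipschitz. Its derivative vanishes almost everywhere on the zero set of $q$,
so $\dot\chi=\sgn(q)\dot\Psi$ almost everywhere. Lemma~\ref{lem:latch} now
gives
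\[
 |w|=\sgn(q)(q-\eta)=|q|-\dot\chi+\sgn(q)\rho .
\]
We multiply by $e^{\lambda\tau}$, integrate by parts over $[0,t]$, and use
$|\chi|\leq\frac T2|q|$. The result is
\[
 \wn{w}\leq\wn{q}+\tfrac T2\big(|q(0)|+e^{\lambda t}|q(t)|
 +\lambda\wn{q}+\wn{v}\big).
\]
Inserting \eqref{eq:qpoint} yields \eqref{eq:wq}.

\emph{Item (iii).} Let $S(t):=\int_{t-\varepsilon}^t|v|d\tau$, where $v=0$ at
negative times. By item (i) and \eqref{eq:parts},
\begin{equation}\label{eq:peta}
 p*\eta=Dp*\Psi-p\Psi(0)-p*\rho ,
\end{equation}
and $|(p*\rho)(t)|\leq\frac14TV_pS(t)$.

Suppose that $t<\varepsilon$. Since
$\theta_1(\tau)-\theta_2(\tau)=\eta(0)+\int_0^\tau v$, inequality
\eqref{eq:dist} gives $|\Psi|\leq\frac T2(|\eta(0)|+S(t))$ on $[0,t]$. The
first term in \eqref{eq:peta} is thus at most $\frac12TV_p(|\eta(0)|+S(t))$ in
modulus, and the second is at most $\frac14TV_p|\eta(0)|$. This proves
\eqref{eq:tile} for $t<\varepsilon$.

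Suppose now that $t\geq\varepsilon$, so that $p(t)=0$ and $Dp$ is supported in
$[0,t]$. For any $T$-periodic Lipschitz function $h$, the tiling property
gives
\[
 \int_{[0,\varepsilon]}h(\tau)Dp(d\tau)=-\int_{\R}\dot h\,p\,d\tau
 =-\frac1T\int_0^T\dot h\,d\tau=0 .
\]
We apply this to
$h(\tau):=\varphi(\theta_1(t)-b\tau)-\varphi(\theta_2(t)-b\tau)$, which has
period $\alpha/b=T$. For $\tau\in[0,\varepsilon]$, the numbers
$\theta_\ell(t-\tau)$ and $\theta_\ell(t)-b\tau$ differ by
$\int_{t-\tau}^tv^+$ if $\ell=1$ and by $\int_{t-\tau}^tv^-$ if $\ell=2$. Thus
$|\Psi(t-\tau)-h(\tau)|\leq\frac T2S(t)$, and so
$|(Dp*\Psi)(t)|\leq\frac12TV_pS(t)$. With \eqref{eq:peta}, this proves
\eqref{eq:tile}. \hfill$\Box$

\section{Proof of Theorem~\ref{thm:nec}}\label{app:nec}

In this appendix, functions and convolutions are taken on all of $\R$. We use
two classical results.

\emph{Theorem of Meyer and Rosenthal} (\cite{meyer1970,rosenthal1966}, see
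\cite[Section~4]{kl1996}). Let $\nu=\sum_{a\in X}c_a\delta_a$ be a tempered
measure, where $\delta_a$ is the Dirac measure at $a$, the set $X\subset\R$ has
no finite accumulation point, and the $c_a$ take finitely many nonzero values.
Suppose that $\hat\nu$ is a measure with $|\hat\nu|([-r,r])=O(r)$ as
$r\to\infty$. Then each set $\{a\in X:c_a=s\}$ differs by a finite set from a
finite union of two-sided arithmetic progressions.

\emph{Theorem of Skolem, Mahler and Lech} \cite{lech1953}. Let
$s(k)=\sum_lc_lz_l^k$ be a finite sum with $c_l\in\mathbb C$ and
$z_l\in\mathbb C\setminus\{0\}$. Then there is an integer $n\geq1$ such that
$\{k\in\Z:s(k)=0\}$ is the union of a finite set and of some, possibly none,
of the residue classes modulo $n$.

We also need two lemmas. In the first, the reduction to periodic measures
follows \cite{kl1996,kw2017}.

\begin{lem}\label{lem:harm}
Let $p$ be a finite-width pulse that does not tile, and let
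$\mathcal V\subset\R$ be a vector space over $\Q$. Let $Y:\R\to\R$ be a bounded
right-continuous step function with a bounded number of jumps per unit
interval, whose jump sizes lie in a finite subset of $\mathcal V$. If $p*Y=0$,
then all values of $Y$ lie in $\mathcal V$.
\end{lem}
\begin{proof}
Let $\nu$ be the distributional derivative of $Y$. Then $\hat p\,\hat\nu=0$,
so $\hat\nu$ is supported on the set $\Lambda$ of real zeros of $\hat p$. The
function $\hat p$ is entire of exponential type, and $\hat p(0)=1$. By
Jensen's formula, $\Lambda$ has $O(r)$ points in $[-r,r]$.

Take a Schwartz function $\psi$ such that $\hat\psi$ has compact support and
equals $1$ near $0$. For $\omega\in\Lambda$ and $h\in(0,1]$, convolve $\nu$
with $e^{\mathrm i\omega t}h\psi(ht)$. The result is bounded by a constant
independent of $\omega$ and $h$, because $\sup_t|\nu|([t,t+1])<\infty$. For
small $h$, its Fourier transform is supported at $\omega$ and agrees with
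$\hat\nu$ near $\omega$. The convolution is thus $e^{\mathrm i\omega t}$ times
a polynomial, and boundedness forces the polynomial to be constant. Hence
$\hat\nu$ is a measure on $\Lambda$ with uniformly bounded masses, and
$|\hat\nu|([-r,r])=O(r)$.

We apply the theorem of Meyer and Rosenthal, and group together the
progressions whose differences have a rational ratio. Progressions from
different groups have at most one common point. Therefore
\[
 \nu=\nu_0+\sum\nolimits_{j\geq1}\nu_j,
\]
where the sum is finite, $\nu_0$ has finite support, and $\nu_j$ is
$T_j$-periodic with finitely many atoms per period, whose masses lie in
$\mathcal V$. The ratios $T_j/T_{j'}$, $j\neq j'$, are irrational. By the
Poisson summation formula, $\hat\nu_j$ is a discrete measure with mass
$(2\pi/T_j)s_j(k)$ at $2\pi k/T_j$, $k\in\Z$, where
\[
 s_j(k):=\sum\nolimits_{a\in[0,T_j)}\nu_j(\{a\})e^{-2\pi\mathrm ika/T_j}.
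\]
It follows that $\hat\nu_0$ is both a continuous function and a discrete
measure, so $\nu_0=0$. The lattices $(2\pi/T_j)\Z$ meet only at $0$. Hence,
for $k\neq0$,
\begin{equation}\label{eq:zeros}
 s_j(k)\neq0\quad\Longrightarrow\quad\hat p(2\pi k/T_j)=0 .
\end{equation}

Fix $j$, and let $n$ be the modulus given by the theorem of Skolem, Mahler and
Lech for $s_j$. Suppose that $s_j$ does not vanish identically on $n\Z$. Then
it has finitely many zeros in $n\Z$, and so it has none in
$n'\Z\setminus\{0\}$ for a large multiple $n'$ of $n$. By \eqref{eq:zeros},
$p$ tiles with period $T_j/n'$, which is a contradiction. Thus $s_j=0$ on
$n\Z$.

In particular $s_j(0)=0$, so $\nu_j$ has a right-continuous $T_j$-periodic
primitive $Y_j$ with zero mean. The Fourier coefficients of this step function
vanish on $n\Z$. Consequently,
\[
 \sum\nolimits_{l=0}^{n-1}Y_j(t+lT_j/n)=0\quad\text{for all }t .
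\]
Any two values of $Y_j$ differ by an element of $\mathcal V$. Therefore
$nY_j(t)\in\mathcal V$, and so $Y_j(t)\in\mathcal V$. Finally,
$Y=y_0+\sum_jY_j$ for a constant $y_0$. Each $p*Y_j$ is periodic with zero
mean, so averaging $p*Y=0$ over long intervals gives $y_0=0$.
\end{proof}

\begin{lem}\label{lem:finite}
Let $(z_n)$ be a bounded real sequence whose increments lie in a finite set
$F$. If its set of subsequential limits is countable, then $(z_n)$ takes
finitely many values.
\end{lem}
\begin{proof}
Suppose that it takes infinitely many values. Joining $z_n$ to $z_{n+1}$ makes
these values the vertices of an infinite, connected, locally finite graph. By
K\H{o}nig's lemma, there are distinct values $y_1,y_2,\dots$ with
$y_{k+1}-y_k\in F\cup(-F)$. Since they are distinct, every subsequential limit
of $(y_k)$ is a subsequential limit of $(z_n)$. Let $P$ be a weak limit point
of the probability measures $\frac1n\sum_{k=1}^n\delta_{y_k}$. It is supported
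on the countable set of these limits, so it has an atom $a$.

Fix an integer $l\geq1$. The differences $y_k-y_j$ with $0<|k-j|\leq l$ are
nonzero and lie in a finite set. Hence a small enough open interval $U$ around
$a$ contains at most one of any $l$ consecutive terms of $(y_k)$. Since $U$ is
open, weak convergence gives $P(\{a\})\leq P(U)\leq1/l$. As $l$ is arbitrary,
this is a contradiction.
\end{proof}

We now prove Theorem~\ref{thm:nec}. For $t\in\R$, let
\[
 Z(t):=\zeta^\top x_0+\sum\nolimits_{t_j\leq t}\zeta^\top Ba_j .
\]
Since $\zeta^\top A=0$, we have $\zeta^\top x(t)=(p*Z)(t)$ for $t\geq0$. The
rate is bounded and $p$ has compact support and unit mass, so
$|Z(t)-(p*Z)(\tau)|$ is bounded uniformly over $t\in\R$ and
$\tau\in[t,t+1]$. By \eqref{eq:mean}, $Z$ is therefore bounded.

For each integer $n\geq0$, choose $\tau_n\in[n,n+1]$ at distance at least
$1/(2J+2)$ from all spiking times, and let $z_n:=Z(\tau_n)$. The sequence
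$(z_n)$ is bounded, and its increments lie in a finite set.

Let $z^*$ be the limit of a subsequence of $(z_n)$. By a diagonal argument we
pass to a further subsequence with the following property: in each window
$[\tau_n+k,\tau_n+k+1)$, $k\in\Z$, the number and the amplitudes of the spikes
are eventually constant, and their positions relative to $\tau_n$ converge.
Then $Z(\tau_n+\cdot)$ converges almost everywhere to a bounded
right-continuous step function $Y$, with $Y=z^*$ near $0$. This function has a
bounded number of jumps per unit interval, and each jump is a sum of at most
$J$ of the numbers $\zeta^\top Ba$, $a\in\mathcal A$. By dominated convergence
and \eqref{eq:mean}, $p*Y=0$ almost everywhere. If $p=\delta$, this gives
$z^*=0$. Otherwise, Lemma~\ref{lem:harm} gives $z^*\in\mathcal V$.

Thus all subsequential limits of $(z_n)$ lie in the countable set
$\mathcal V$. By Lemma~\ref{lem:finite}, some value of $(z_n)$ is taken
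infinitely often, and this value lies in $\mathcal V$. Since
$z_n-\zeta^\top x_0\in\mathcal V$ for all $n$, we conclude that
$\zeta^\top x_0\in\mathcal V$. \hfill$\Box$

\end{document}
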